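# Bayesian Efficiency Loss of VCG Mechanisms with Scalar Bids for Allocation of a Divisible Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the sharing of a divisible good among $n$ strategic agents who send one number each and do not know one another's valuations. Thirumulanathan et al. (2017) designed almost budget balanced rebates for the scalar strategy Vickrey-Clarke-Groves (SSVCG) mechanism, whose Nash equilibria are efficient under complete information. We ask how much of this efficiency remains at Bayes-Nash equilibria. The answers do not depend on the rebates. For their surrogate valuations $\theta a^{1-\alpha}$ with fixed $0<\alpha<1$, independent valuations, and equilibria without overbidding, the worst-case fraction of the optimal welfare is $\Theta(n^{-\gamma})$, where
$$\gamma=\max_{k\in\mathbb N}\Big\{\frac{k}{k+1}-\frac{k\alpha}{2}\Big\}.$$
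If overbidding is allowed, the worst-case fraction is zero with two agents. For every surrogate $\theta U(a)$ in their class, there are correlated priors under which the efficiency of all equilibria vanishes as $n$ grows. Two surrogates outside their class have constant guarantees for independent valuations: $\theta\log a$ secures $1/4$ at every equilibrium, and $-\theta/a$ secures $1/2$ when bids have finite means.

## 1. Introduction

This paper concerns a social planner who divides a good among strategic agents on the basis of one scalar bid from each. The valuation functions are private, so each agent must choose her bid without knowing the competition she will face. We want to know what fraction of the optimal welfare the planner can then guarantee. Two situations illustrate the difficulty.

*Example 1.* A link carries many voice calls and one bulk transfer. Each call places a high value on a small rate. The urgency of the transfer is known only to its owner. A bid that secures a caller's rate when the transfer is urgent buys her a great deal of useless capacity when it is not.

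*Example 2.* An organization divides a fund among departments with small projects. In some years almost every department has a project, and in others only two do. A department with a project does not know which kind of year it is.

Kelly (1997) proposed that the good be divided in proportion to the bids and that each agent pay her bid. The Nash equilibria of this mechanism achieve $3/4$ of the optimal welfare in the worst case (Johari and Tsitsiklis, 2004). Maheswaran and Başar (2006), Yang and Hajek (2007), and Johari and Tsitsiklis (2009) removed this loss by changing the payments. In the SSVCG mechanism of the last two papers, a bid selects a surrogate valuation function, and the VCG rule is applied to the surrogates. Thirumulanathan et al. (2017) added rebates that return much of the revenue. They used surrogates $\theta U(a)$ with $U(0)=0$, and computed rebates for $U(a)=a^{1-\alpha}$.

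These efficiency results assume that each bid is a best response to the realized bids of the others. Thirumulanathan et al. keep this assumption when they introduce a prior in their Section 7.3. Sinha and Anastasopoulos (2014, footnote 2) regard the use of complete information equilibria as a serious problem for this literature, and suggest a Bayesian formulation.

For the Kelly mechanism, such an analysis is available. With independent valuations, Syrgkanis and Tardos (2013) proved a guarantee of $2-\sqrt3$, and Caragiannis and Voudouris (2016) raised it to $1/2$. Christodoulou et al. (2016) treated several resources. For indivisible goods, VCG-type mechanisms with restricted bids have been studied under no-overbidding conditions (Christodoulou et al., 2008; Bhawalkar and Roughgarden, 2011; Feldman et al., 2013; Dütting et al., 2013). We borrow that type of condition, and the method of summing the gains from unilateral deviations. We know of no earlier Bayesian efficiency bounds for the SSVCG mechanism.

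In this paper, we prove three things.

1. Correlation can make all equilibria nearly worthless for large $n$, for every surrogate $\theta U(a)$ of Thirumulanathan et al. For $U(a)=a^{1-\alpha}$, overbidding can make some equilibrium nearly worthless with two independent agents.
2. For $U(a)=a^{1-\alpha}$, independent valuations and no overbidding, the worst-case efficiency is $\Theta(n^{-\gamma})$. This is our main result. The exponent is piecewise linear in $\alpha$, with breaks at $1/3,1/6,1/10,\dots$. In the matching example only one agent has private information.
3. For independent valuations, two known surrogates with $U(0)=-\infty$ have constant efficiency without any no-overbidding condition. When bids have finite means, one of them has the guarantee $1/2$ cited above for the Kelly mechanism. Unlike that mechanism, it is fully efficient under complete information.

Section 2 describes the setting. Section 3 presents the two obstacles and states the main result, whose two halves are proved in Sections 4 and 5. Section 6 treats unbounded surrogates, and Section 7 discusses the results. Three proofs are deferred to the appendix.

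## 2. The setting

### 2.1. SSVCG mechanism

One unit of a good is to be divided among $n$ agents with quasi-linear utilities. Agent $i$ values a share $a_i$ at $v_i(a_i)$. The planner announces a function $U$ and collects bids $b_i\ge0$. We take the following assumptions from Thirumulanathan et al. (2017).

**Assumption 1.** Each $v_i$ is continuous, concave and strictly increasing on $[0,1]$, and continuously differentiable on $(0,1]$, with $v_i(0)=0$. At least two agents have $v_i'(0)=\infty$.

**Assumption 2.** $U$ is continuous, strictly concave and strictly increasing on $[0,1]$, and continuously differentiable on $(0,1]$, with $U(0)=0$ and $U'(0)=\infty$.

The allocation maximizes $\sum_i b_iU(a_i)$ subject to $\sum_i a_i\le1$, and zero bidders receive nothing. Agent $i$ pays $P_i(\mathbf b)-r_i(\mathbf b_{-i})$, where $r_i$ is her rebate and
$$P_i(\mathbf b)=\max_{\mathbf a'}\sum_{j\ne i}b_jU(a_j')-\sum_{j\ne i}b_jU(a_j)$$
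is her Clarke payment. We have $0\le P_i\le b_iU(a_i)$. All positive bidders have the same marginal surrogate value $\lambda=b_iU'(a_i)$, which we call the *price*. Raising one bid cannot lower the price, and so cannot raise the share of another agent.

Under Assumptions 1 and 2, the complete information game has a pure Nash equilibrium, and every such equilibrium maximizes $\sum_iv_i(a_i)$ (Johari and Tsitsiklis, 2009).

### 2.2. Bayes-Nash equilibrium and efficiency

The profile $(v_1,\dots,v_n)$ is now drawn from a common prior on profiles that satisfy Assumption 1. Each agent sees only her own valuation and may randomize privately. An *equilibrium* is a Bayes-Nash equilibrium: almost surely, each bid maximizes the bidder's expected utility given her valuation.

An integrable rebate adds a term that does not depend on the agent's own bid. It therefore has no effect on the equilibria, and we omit it. Let $u_i\ge0$ be the equilibrium value of $\mathbb E[v_i(a_i)-P_i\mid v_i]$.

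Let $\mathbf a^*$ be an efficient allocation, and define
$$\mathrm{SW}=\mathbb E\sum_iv_i(a_i),\qquad \mathrm{OPT}=\mathbb E\sum_iv_i(a_i^*).$$
We assume that $\mathrm{OPT}<\infty$. The *efficiency* of an equilibrium is $\mathrm{SW}/\mathrm{OPT}$. With $x_i=\mathbb E[a_i^*\mid v_i]$, we have
$$\sum_i\mathbb Ex_i\le1,\qquad \mathrm{OPT}\le\sum_i\mathbb Ev_i(x_i),\qquad \sum_i\mathbb Eu_i+\sum_i\mathbb EP_i=\mathrm{SW},\tag{1}$$
where the middle relation is Jensen's inequality.

### 2.3. Power surrogates

Let $U(a)=a^{1-\alpha}$ with $0<\alpha<1$. We describe a bid by its *weight* $w_i=((1-\alpha)b_i)^{1/\alpha}$, and write $W=\sum_iw_i$. Then $a_i=w_i/W$ and $\lambda=W^\alpha$.

An agent with weight $w>0$ whose opponents have total weight $B$ pays
$$P(w,B)=\int_0^w(s+B)^\alpha\frac{B}{(s+B)^2}\,ds\le w(w+B)^{\alpha-1}.\tag{2}$$
The derivative of her utility with respect to $w$ is
$$\Big[v'\Big(\frac{w}{w+B}\Big)-(w+B)^\alpha\Big]\frac{B}{(w+B)^2}.\tag{3}$$
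The bracket decreases in $w$. Against a deterministic $B>0$, a weight that makes it vanish is therefore a best response.

## 3. Two obstacles leading to a worst-case problem

### 3.1. Correlated valuations

Our first result formalizes Example 2. It covers all the surrogates of Assumption 2 and all equilibria, pure or mixed.

**Theorem 1.** *Let $U$ satisfy Assumption 2, and let $\eta>0$. For every sufficiently large $n$, there is a correlated prior with finite support under which no equilibrium has efficiency above $\eta$.*

**Proof.** See Appendix A. ∎

From now on we assume that the valuations are independent. The law of the opposing weight $B$ then does not depend on the agent's own valuation or bid.

### 3.2. Overbidding

Under complete information, the two infinite marginal valuations in Assumption 1 stop an agent of low value from driving the others out with a high bid. They no longer do so when valuations are private.

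**Theorem 2.** *Let $U(a)=a^{1-\alpha}$ with $0<\alpha<1$, and let $\eta>0$. There is a prior for two agents, one with a known valuation and one with two possible valuations, that has a pure equilibrium of efficiency below $\eta$.*

**Proof.** See Appendix B. ∎

In that equilibrium the price far exceeds the welfare. We say that an equilibrium has *no overbidding* if
$$\mathbb E\lambda\le\mathrm{SW}.\tag{4}$$
Every pure complete information equilibrium satisfies (4), because $\lambda a_i=v_i'(a_i)a_i\le v_i(a_i)$ for each positive bidder.

### 3.3. The worst-case efficiency

For $0<\alpha<1$, let $k\ge1$ be the largest integer with $\alpha k(k+1)\le2$, and put
$$\gamma=\frac{k}{k+1}-\frac{k\alpha}{2}.$$
The increments of $j/(j+1)-j\alpha/2$ are $1/(j(j+1))-\alpha/2$, so $j=k$ maximizes this expression. From the definition of $k$ we get
$$k(1-\gamma)-\frac{\alpha k(k+1)}2=\gamma,\qquad k\alpha\le1-\gamma\le(k+1)\alpha,\qquad \gamma\ge\frac{1-\alpha}2.\tag{5}$$

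**Theorem 3.** *Let $U(a)=a^{1-\alpha}$ with $0<\alpha<1$.*

*(a) For independent valuations, every equilibrium satisfies*
$$\mathrm{OPT}\le n^\gamma\big[4(k+1)\,\mathrm{SW}+16(k+3)\,\mathbb E\lambda\big].$$
*In particular, an equilibrium with no overbidding has efficiency at least $n^{-\gamma}/(20k+52)$.*

*(b) For every $n\ge4^{1/\alpha}+2$, there are an independent prior and a pure equilibrium with no overbidding whose efficiency is at most $C_\alpha n^{-\gamma}$. Here $C_\alpha$ depends only on $\alpha$. One agent has $k+1$ possible valuations, and all other valuations are known.*

## 4. The efficiency guarantee

Consider an agent who wants a share $x$. To obtain it whenever $B\le t$, she needs a weight of about $xt$. This weight buys far more than she wants when $B$ is close to $xt$. She can therefore be deterred at scale $t$ by probability mass at scale $xt$. That mass is itself an opportunity, unless there is more mass at scale $x^2t$, and so on. The next lemma bounds the effect of the whole chain.

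**Lemma 4.** *For each $x\in(0,1]$ there is a function $\phi\ge1$ on $(0,1]$ such that $\phi(1)\le(k+1)x^{-\gamma}$ and*
$$(1-\alpha)\,t\int_{xt}^1\phi(s)s^{\alpha-2}\,ds\le4x^{-\gamma}\phi(t),\qquad 0<t\le1.$$

**Proof.** Let $\phi(t)=\sum_{j=0}^kc_jt^{j\alpha}$, where $c_0=1$ and $c_j=c_{j-1}x^{\gamma+j\alpha-1}$. By (5),
$$1=c_0\le c_1\le\dots\le c_k=x^{-\gamma}.$$
This gives $\phi\ge1$ and the bound on $\phi(1)$.

For $j<k$ we have $1-(j+1)\alpha\ge\gamma$, and so
$$t\int_{xt}^1c_js^{(j+1)\alpha-2}\,ds\le\frac{c_j\,t\,(xt)^{(j+1)\alpha-1}}{\gamma}=\frac{x^{-\gamma}}{\gamma}\,c_{j+1}t^{(j+1)\alpha}.$$
For $j=k$ we use $(k+1)\alpha\ge1-\gamma$ and then $1-\gamma\ge k\alpha$:
$$t\int_{xt}^1c_ks^{(k+1)\alpha-2}\,ds\le c_k\,t\int_{xt}^1s^{-1-\gamma}\,ds\le\frac{x^{-\gamma}}{\gamma}\,c_kt^{1-\gamma}\le\frac{x^{-\gamma}}{\gamma}\,c_kt^{k\alpha}.$$
These bounds sum to at most $2x^{-\gamma}\phi(t)/\gamma$. Finally, $(1-\alpha)/\gamma\le2$. ∎

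We now apply this to a single agent.

**Lemma 5.** *Let $v$ be concave and increasing with $v(0)=0$. Let $B\ge0$ be random, with $\Pr(B^\alpha\le\Lambda)\ge1/2$ for some $\Lambda>0$. Suppose that no weight gives expected utility above $u\ge0$ against $B$. Then, for all $x\in(0,1]$,*
$$v(x)\le x^{-\gamma}\big[4(k+1)u+4(k+3)\Lambda x\big].$$

**Proof.** Let $M=\Lambda^{1/\alpha}$ and $F(t)=\Pr(B\le tM)$. For $t\in(0,1]$, consider the weight $w=xtM$.

When $B\le tM$, the share is at least $x/2$, and its value is at least $v(x)/2$. By (2), the payment is always at most
$$\Lambda xt\,\max\{xt,B/M\}^{\alpha-1}\le\Lambda xt\Big[1+(1-\alpha)\int_{xt}^1\mathbf 1\{B\le sM\}\,s^{\alpha-2}\,ds\Big].$$
Taking expectations, we obtain
$$\tfrac12v(x)F(t)\le u+\Lambda x+\Lambda x\,(1-\alpha)\,t\int_{xt}^1F(s)s^{\alpha-2}\,ds.\tag{6}$$

Let $A=\sup_{0<t\le1}F(t)/\phi(t)$, with $\phi$ as in Lemma 4. Since $F(1)\ge1/2$, we have $x^\gamma/(2k+2)\le A\le1$. Bound $F$ by $A\phi$ inside the integral in (6), apply Lemma 4, divide by $\phi(t)\ge1$, and take the supremum over $t$. This gives
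$$\tfrac12v(x)A\le u+\Lambda x+4\Lambda x^{1-\gamma}A.$$
Hence $v(x)\le4(k+1)x^{-\gamma}(u+\Lambda x)+8\Lambda x^{1-\gamma}$, which is the claim. ∎

**Proof of Theorem 3(a).** We may assume that $\Lambda=2\,\mathbb E\lambda$ is finite. It is positive, because the all-zero strategy profile is not an equilibrium. By Markov's inequality, each agent's opposing weight satisfies $\Pr(B^\alpha\le\Lambda)\ge1/2$. By independence, this also holds conditionally on her valuation.

Apply Lemma 5 with $u=u_i$ and $x=\tilde x_i:=\max\{x_i,1/n\}$ to get
$$v_i(x_i)\le v_i(\tilde x_i)\le n^\gamma\big[4(k+1)u_i+4(k+3)\Lambda\tilde x_i\big].$$
Now take expectations, sum over $i$, and use (1) together with $\sum_i\mathbb E\tilde x_i\le2$. ∎

## 5. A matching example

We build the chain of Section 4 with $k+1$ scales, in the situation of Example 1.

### 5.1. The prior

Let $h=n-2$, so that $h^\alpha\ge4$. There are $h+1$ identical *small* agents and one *large* agent. For the states $j=0,\dots,k$, define
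$$B_j=h^{j+1},\qquad \lambda_j=(1+B_j)^\alpha,\qquad s_j=\frac1{1+B_j}.$$
Put
$$V=2h^{\gamma+(k+1)\alpha},\qquad \delta=\frac{2^\alpha-(3/2)^\alpha}{8}\le\frac1{16}.$$
Note that $\lambda_j\le Vh^{-\gamma}\le V$ for all $j$.

State $j$ has probability $q_j$, where the $q_j$ sum to one and satisfy
$$V\,\frac{q_{j+1}}{B_{j+1}}=\delta\,q_jB_j^{\alpha-1},\qquad 0\le j<k.\tag{7}$$
The sequence $q_j/B_j$ at least halves at each step, and therefore
$$V\sum_{l>j}\frac{q_l}{B_l}\le2\delta\,q_jB_j^{\alpha-1}.\tag{8}$$

In state $j$, the large agent has valuation $\lambda_ja$. The small agents always have the valuation $v$ with $v(0)=0$ and
$$v'(a)=\begin{cases}V\sqrt{s_k/a},&0<a\le s_k,\\ V,&s_k\le a\le s_0/2,\\ \nu,&s_0\le a\le1,\end{cases}$$
where $v'$ is affine on $[s_0/2,s_0]$. This is well defined because $s_k\le s_1\le s_0/2$. For any $\nu\in(0,\lambda_0]$, Assumption 1 holds.

### 5.2. The equilibrium

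**Lemma 6.** *There is a $\nu\in(0,\lambda_0]$ for which the following is an equilibrium: every small agent uses weight $1$, and the large agent uses weight $B_j-h$ in state $j$.*

**Proof.** The large agent faces the deterministic weight $h+1$, and the price in state $j$ equals her marginal value $\lambda_j$. By (3), she is playing a best response.

A small agent faces $B_j$ in state $j$. Her expected utility is continuous on $[0,\infty)$, and its derivative is $\sum_jD_j(w)$, where
$$D_j(w)=q_j\Big[v'\Big(\frac w{w+B_j}\Big)-(w+B_j)^\alpha\Big]\frac{B_j}{(w+B_j)^2}.$$
We show that this sum is nonnegative for $w\le1$ and nonpositive for $w\ge1$.

For $j\ge1$, the bracket decreases in $w$ and equals $V-\lambda_j\ge0$ at $w=1$. The last factor is positive and decreasing. Thus $D_j(1)$ does not depend on $\nu$, it lies in $[0,Vq_j/B_j]$, and
$$D_j(w)\ge D_j(1)\ \text{ for }w\le1,\qquad D_j(w)\le D_j(1)\ \text{ for }w\ge1.\tag{9}$$

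Let $f(z)=(z^\alpha-\nu)/z^2$. We choose $\nu$ so that
$$q_0\,h\,f(h+1)=\sum_{j\ge1}D_j(1).\tag{10}$$
By (8), $0\le f(h+1)\le2\delta h^{\alpha-2}$. Hence $0\le\lambda_0-\nu\le2\delta h^\alpha(1+1/h)^2<\lambda_0$, so $\nu\in(0,\lambda_0]$. We now consider three ranges of $w$.

(i) Suppose $0<w\le h$. Since $\nu\le(3h/2)^\alpha$, the choice of $\delta$ gives
$$f(2h)\ge2\delta h^{\alpha-2}\ge f(h+1).$$
Also $f'(z)=z^{-3}[2\nu-(2-\alpha)z^\alpha]$, so $f$ first increases and then decreases. It follows that $f\le f(h+1)$ on $[h,h+1]$ and $f\ge f(h+1)$ on $[h+1,2h]$.

Now $D_0(w)\ge-q_0hf(w+h)$, with equality for $w\ge1$. By (9) and (10), the sum is nonnegative on $(0,1]$ and nonpositive on $[1,h]$.

(ii) Suppose $h^j\le w\le h^{j+1}$, where $1\le j<k$. In every state $l\le j$, her share is at least $s_0$. Her marginal value there is $\nu\le\lambda_0$, so $D_l(w)\le0$.

For $l=j$ we have $\nu\le2h^\alpha\le B_j^\alpha/2$ and $w\le B_j$. These give the stronger bound
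$$D_j(w)\le-\tfrac18\,q_jB_j^{\alpha-1}.$$
By (8) and (9), the states $l>j$ contribute at most $2\delta q_jB_j^{\alpha-1}$. Since $\delta\le1/16$, the sum is nonpositive.

(iii) Suppose $w\ge h^k$. Her share is at least $s_0$ in every state, so every term is nonpositive. ∎

**Proof of Theorem 3(b).** Take the equilibrium of Lemma 6. A small agent receives $s_j$ in state $j$.

For $j\ge1$ we have $v(s_j)\ge Vs_j\ge\lambda_js_j$, and also $v(s_0)\ge Vs_0/2\ge\lambda_0s_0$. The large agent's value equals the price times her share. Thus $\lambda a_i\le v_i(a_i)$ for every agent in every state, and (4) holds.

Equal division among the small agents shows that $\mathrm{OPT}\ge V/2$. In the equilibrium, the large agent's value is at most $Vh^{-\gamma}$. Since $v(s_j)\le2Vs_j$, the small agents have total expected value at most
$$4Vh\sum_j\frac{q_j}{B_j}\le8Vq_0.$$
By (7) and (5),
$$\frac{q_k}{q_0}=\prod_{j=1}^k\frac{\delta h^{1+j\alpha}}{V}=\Big(\frac\delta2\Big)^kh^{k(1-\gamma)-\alpha k(k+1)/2}=\Big(\frac\delta2\Big)^kh^\gamma.$$
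As $q_k\le1$, the efficiency is at most $\big(2+16(2/\delta)^k\big)h^{-\gamma}$. The result follows because $h\ge n/2$. ∎

## 6. Surrogates that are unbounded below

We now drop the requirement $U(0)=0$, and continue to treat a zero bid as the zero surrogate. The following two choices give the allocation $a_i=w_i/W$.

| $U(a)$ | Weight $w_i$ | Clarke payment $P(w,B)$ | Price |
|---|---|---|---|
| $\log a$ | $b_i$ | $B\log(1+w/B)$, and $0$ if $B=0$ | $W$ |
| $-1/a$ | $\sqrt{b_i}$ | $wB$ | $W^2$ |

These payment rules, and their efficiency under complete information, are known (Maheswaran and Başar, 2006; Yang and Hajek, 2007). Our contribution is the Bayesian guarantee.

**Theorem 7.** *Let the valuations be independent and satisfy Assumption 1.*

*(a) For $U(a)=\log a$, every equilibrium has efficiency at least $1/4$.*

*(b) For $U(a)=-1/a$, every equilibrium whose bids have finite means has efficiency at least $1/2$.*

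We need three preliminary facts. The first is Chebyshev's association inequality: $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$ when $f$ is a nondecreasing and $g$ a nonincreasing function of the same random variable.

The second concerns a deviation of the kind used by Caragiannis and Voudouris (2016). If $t>0$, $t\ge\mathbb EB$ and $x\in(0,1]$, then concavity and Jensen's inequality give
$$\mathbb E\,v\Big(\frac{xt}{xt+B}\Big)\ge v(x)\,\mathbb E\frac{t}{t+B}\ge\frac{v(x)}2.\tag{11}$$
For $x=0$, the zero bid achieves the same bound.

The third is that $\Pr(B>0)>0$ for every agent $i$, in both parts of the theorem. Otherwise all agents $j\ne i$ bid zero almost surely, and one of them has $v_j'(0)=\infty$ with positive probability. A small weight $w$ costs her $O(w)$ in expectation. By Fatou's lemma, her expected value divided by $w$ tends to infinity as $w\downarrow0$, so she would deviate.

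**Lemma 8.** *Let $v$ be a valuation as in Assumption 1. Suppose that $w$ is a best response to $B$ under the payment $wB$, where $\beta=\mathbb EB\in(0,\infty)$. Let $a$ be the resulting share. For $x\in[0,1]$ and $d=w-x\beta$,*
$$\mathbb Ev(a)\ge\frac{v(x)}2+d\beta+\frac{\max\{d,0\}^2}{1+x}.$$

**Proof.** See Appendix C. ∎

**Proof of Theorem 7.** (a) Fix an agent, her valuation $v$, and an equilibrium weight $w>0$. Since $av'(a)\le v(a)\le v(1)$, we may differentiate under the expectation. The first-order condition and Chebyshev's inequality give
$$w\,\mathbb E[1-a]=\mathbb E[v'(a)a(1-a)]\le\mathbb E[v(a)(1-a)]\le\mathbb Ev(a)\,\mathbb E[1-a].$$
As $\mathbb E[1-a]>0$, we get $w\le\mathbb Ev(a)$. Hence $\mathbb EW\le\mathrm{SW}$, so overbidding cannot occur.

Now let agent $i$ deviate to the weight $x_i\,\mathbb EW$. Her payment is at most her weight, so (11) gives $u_i\ge v_i(x_i)/2-x_i\,\mathbb EW$. By (1), $\mathrm{SW}\ge\mathrm{OPT}/2-\mathrm{SW}$.

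(b) Let $\mu_i=\mathbb Ew_i$ and $\mu=\sum_i\mu_i$. Apply Lemma 8 with $\beta=\mu-\mu_i$ and $x=x_i$, and use
$$\frac{\max\{d,0\}^2}{1+x}\ge2d\mu_i-(1+x)\mu_i^2.$$
This gives
$$\mathbb E[v_i(a_i)\mid v_i,w_i]\ge\tfrac12v_i(x_i)+w_i(\mu+\mu_i)-\mu_i^2-x_i\mu^2.$$
Taking expectations and summing over $i$, we obtain
$$\mathrm{SW}\ge\tfrac12\mathrm{OPT}+\mu^2\Big(1-\sum_i\mathbb Ex_i\Big)\ge\tfrac12\mathrm{OPT}.\qquad∎$$

## 7. Discussion

### 7.1. Summary

A worst-case bound on the budget surplus holds at every bid profile, so it survives private information. The efficiency of the SSVCG mechanism does not, and rebates cannot restore it. For power surrogates, independent valuations and equilibria without overbidding, we found the exact order in $n$ of the worst-case efficiency.

### 7.2. The choice of surrogate

For the five values of $\alpha$ used by Thirumulanathan et al. (2017), Theorem 3 gives the following exponents.

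| $\alpha$ | 0.01 | 0.25 | 0.5 | 0.75 | 0.99 |
|---|---|---|---|---|---|
| $k$ | 13 | 2 | 1 | 1 | 1 |
| $\gamma$ | 0.864 | 0.417 | 0.250 | 0.125 | 0.005 |

These surrogates are all fully efficient under complete information, but their Bayesian guarantees differ widely. Raising $\alpha$ lowers the exponent, although Theorem 2 applies to every $\alpha<1$. Both failures under independence disappear at $\log a$, which is the limit of $(a^{1-\alpha}-1)/(1-\alpha)$ as $\alpha\to1$.

### 7.3. Possible extensions

Theorems 2 and 3 concern the worst equilibrium. We do not know whether independent valuations always admit some equilibrium of constant efficiency for power surrogates. Theorem 1 rules this out for correlated valuations.

We have not optimized the dependence of the constants in Theorem 3 on $\alpha$, and $C_\alpha$ is large when $\alpha$ is small. We also do not claim that the constants in Theorem 7 are tight.

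## Appendix A. Proof of Theorem 1

Scale $U$ so that $U(1)=1$. Fix $\varepsilon\in(0,1/4)$, let $m=n-1\ge2/\varepsilon$, and put $\rho=1/(\varepsilon m)\le1/2$. Let $\chi(s)=\sqrt s/(1+\sqrt s)$.

There are $m$ small agents and one large agent. An *active* agent has valuation $\chi(ma)/m$, and an *idle* agent has valuation $a/m$. The prior is as follows.

- With probability $\rho$ the state is *busy*. All small agents are active, and the large agent has valuation $\varepsilon a$.
- Otherwise the state is *quiet*. A uniformly random pair of small agents is active, and all other agents are idle.

Assumption 1 holds, and $\mathrm{OPT}\ge\rho\chi(1)=\rho/2$. The welfare is at most $3/m=3\varepsilon\rho$ in a quiet state and at most $1+\varepsilon$ in the busy state. Hence $\mathrm{SW}\le2\rho$.

Define $\beta$ by
$$m\beta\,U(1/m)=\varepsilon^2\big(1-U(1-\varepsilon)\big).$$
Since $U(1/m)\to0$, we have $m\beta\to\infty$. Fix an equilibrium. Call an active agent *low* if she bids less than $\beta$, and *high* otherwise.

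*Low agents receive little.* Let $s$ be their total share in the busy state, which the large agent recognizes from her own valuation.

Suppose that she bids at least $\varepsilon^2$. Transferring $s$ to her would raise her surrogate value by at least $\varepsilon^2(1-U(1-s))$. It would lower that of the low agents by at most $m\beta U(1/m)$. Optimality of the allocation therefore gives $s\le\varepsilon$.

Suppose instead that she bids less than $\varepsilon^2$. Raising her bid to $\varepsilon^2$ raises no other share, so it increases her own share by at least $s-\varepsilon$. It increases her payment by at most $\varepsilon^2$. This deviation is unprofitable, so the conditional mean of $s$ is at most $2\varepsilon$.

Thus $\mathbb E[s\mid\text{busy}]\le2\varepsilon$. By concavity, the low agents' total value is at most $\chi(s)\le\sqrt s$. Its mean in the busy state is at most $\sqrt{2\varepsilon}$.

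*High agents are rare.* Let $f_i$ be the probability that small agent $i$ is high when active, and let $f$ be the average of the $f_i$. Given a quiet state, both active agents are high with probability
$$\frac{\sum_{i\ne j}f_if_j}{m(m-1)}\ge f^2-\frac1m.$$
In that event, the second highest bidder $j$ has $b_j\ge\beta$ and $a_j\le1/2$. When an agent $l\ne j$ is removed, her share could be given to $j$. By concavity of $U$,
$$\sum_{l\ne j}P_l\ge b_j\sum_{l\ne j}\big[U(a_j+a_l)-U(a_j)\big]\ge b_j\big[1-U(a_j)\big]\ge\beta\big[1-U(1/2)\big].$$
By (1), the expected payments are at most $\mathrm{SW}\le2\rho$. Therefore
$$f^2-\frac1m\le\frac{4}{\varepsilon\,m\beta\,[1-U(1/2)]}.$$
The right-hand side tends to zero, so $f\le\varepsilon$ in every equilibrium once $m$ is large.

The high agents have expected total value at most $f$ in the busy state. Adding the contributions, we get
$$\mathrm{SW}\le\rho\big(\sqrt{2\varepsilon}+f+\varepsilon\big)+3\varepsilon\rho.$$
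The efficiency is thus at most $2\sqrt{2\varepsilon}+10\varepsilon$, which is below $\eta$ for small $\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

Let $H\ge2$ and $p,\ell\in(0,1)$. Agent 1 uses weight $1$. Agent 2 uses weight $H$ with probability $p$, and weight $\ell$ otherwise. We choose valuations that make this an equilibrium.

The type of agent 2 that uses weight $z\in\{\ell,H\}$ receives $s=z/(1+z)$. Give her the marginal valuation $(1+z)^\alpha\max\{1,\sqrt{s/a}\}$. By (3), the weight $z$ is a best response. Both types value the whole good at $1$ or more, so $\mathrm{OPT}\ge1$. Her expected equilibrium value is at most $2\ell+2p(1+H)^\alpha$.

For agent 1, define
$$g(w)=(w+H)^\alpha+\frac{(1-p)\,\ell\,(w+H)^2}{pH(w+\ell)^2}\big[(w+\ell)^\alpha-\ell\big],$$
which exceeds $\ell$, and
$$\psi(w)=\begin{cases}w^{-1/2}-1+\max_{[w,1]}g,&0<w\le1,\\ \ell+\max\{2-w,0\}\,\big(\min_{[1,w]}g-\ell\big),&w\ge1.\end{cases}$$
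The function $\psi$ is continuous, nonincreasing, at least $\ell$, and integrable near zero. Define $v_1$ by $v_1(0)=0$ and $v_1'(w/(w+H))=\psi(w)$. Then Assumption 1 holds, and $v_1'=\ell$ on $[1/2,1]$.

By (3), the derivative of her expected utility is at least
$$\frac{pH}{(w+H)^2}\big[\psi(w)-g(w)\big],$$
with equality for $w\ge1$. We have $\psi\ge g$ on $(0,1]$ and $\psi\le g$ on $[1,\infty)$. Hence $w=1$ is a best response.

On $[0,1]$, the function $g$ is bounded by the decreasing function
$$(1+H)^\alpha+\frac{(1+H)^2}{pH}\,\ell\,(w+\ell)^{\alpha-2}.$$
Therefore
$$v_1(1)\le\ell+\frac2H\int_0^1\psi(w)\,dw\le\ell+\frac2H\Big[1+(1+H)^\alpha+\frac{(1+H)^2\,\ell^\alpha}{pH(1-\alpha)}\Big].$$
Take $H$ large, then $p$ small, and then $\ell$ small. The expected values of both agents become arbitrarily small. ∎

## Appendix C. Proof of Lemma 8

If $d\le0$, compare $w$ with the weight $x\beta$. By (11), $\mathbb Ev(a)-w\beta\ge v(x)/2-x\beta^2$, which is the claim.

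Suppose now that $d>0$. Put $\bar a=w/(w+\beta)$ and $y=x/(1+x)$, so that $y<\bar a$. Define
$$Z=\frac{\mathbb E[v'(a)a(1-a)]}{1-\bar a}.$$
The first-order condition is $\mathbb E[v'(a)a(1-a)]=w\beta$, so $Z=w(w+\beta)$. Consequently $d\beta+d^2/(1+x)=(1-y/\bar a)Z$, and we must show that
$$\mathbb Ev(a)-(1-y/\bar a)Z\ge v(x)/2.\tag{12}$$

We prove (12) with the law of $a$ held fixed, and make no further use of optimality. Both sides are then linear in $v$. By concavity, $v(a)=\int\min\{a,c\}\,d\pi(c)$ for a nonnegative measure $\pi$ on $(0,1]$ with $v'(a)=\pi([a,1])$. It thus suffices to take $v(a)=\min\{a,c\}$ and $v'(a)=\mathbf 1\{a\le c\}$.

Let $A=\mathbb E\min\{a,c\}$ and $r=A/\bar a$. Note that $\mathbb E[1/a]=1/\bar a$, and hence $\mathbb Ea\ge\bar a$. Chebyshev's inequality gives
$$(1-\bar a)Z=\mathbb E\big[\min\{a,c\}\,(1-a)\mathbf 1\{a\le c\}\big]\le A\;\mathbb E\big[(1-a)\mathbf 1\{a\le c\}\big].$$
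The last expectation is at most $1-\bar a$. By a second use of Chebyshev's inequality, it is also at most
$$\mathbb E\Big[\min\{a,c\}\,\frac{1-a}{a}\Big]\le A\,\frac{1-\bar a}{\bar a}.$$
Therefore $Z\le A\min\{1,r\}$. We consider two cases.

(i) Suppose $r\ge1$. The left-hand side of (12) is at least $yr\ge y\ge x/2$, and $v(x)\le x$.

(ii) Suppose $r<1$. The left-hand side of (12) is at least $A(1-r)+yr^2$. Since $1/\min\{a,c\}\le1/a+1/c-1$, Jensen's inequality gives
$$\frac{1-r}{A}=\frac1A-\frac1{\bar a}\le\frac{1-c}{c}.$$
In particular, $c<1$. With $z=\min\{x,c\}=v(x)$, we obtain
$$A(1-r)+yr^2\ge z\Big[\frac{(1-r)^2}{1-z}+\frac{r^2}{1+z}\Big]\ge\frac z2,$$
where the last step is the Cauchy-Schwarz inequality. ∎

## References

Bhawalkar, K., Roughgarden, T., 2011. Welfare guarantees for combinatorial auctions with item bidding. In: Proc. SODA.

Caragiannis, I., Voudouris, A. A., 2016. Welfare guarantees for proportional allocations. Theory of Computing Systems 59 (4), 581–599.

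Christodoulou, G., Kovács, A., Schapira, M., 2008. Bayesian combinatorial auctions. In: Proc. ICALP.

Christodoulou, G., Sgouritsa, A., Tang, B., 2016. On the efficiency of the proportional allocation mechanism for divisible resources. Theory of Computing Systems 59 (4), 600–618.

Dütting, P., Henzinger, M., Starnberger, M., 2013. Valuation compressions in VCG-based combinatorial auctions. In: Proc. WINE.

Feldman, M., Fu, H., Gravin, N., Lucier, B., 2013. Simultaneous auctions are (almost) efficient. In: Proc. STOC.

Johari, R., Tsitsiklis, J. N., 2004. Efficiency loss in a network resource allocation game. Mathematics of Operations Research 29 (3), 407–435.

Johari, R., Tsitsiklis, J. N., 2009. Efficiency of scalar-parameterized mechanisms. Operations Research 57 (4), 823–839.

Kelly, F., 1997. Charging and rate control for elastic traffic. European Transactions on Telecommunications 8 (1), 33–37.

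Maheswaran, R., Başar, T., 2006. Efficient signal proportional allocation (ESPA) mechanisms: Decentralized social welfare maximization for divisible resources. IEEE Journal on Selected Areas in Communications 24 (5), 1000–1009.

Sinha, A., Anastasopoulos, A., 2014. Generalized proportional allocation mechanism design for unicast service on the Internet. arXiv:1401.1760.

Syrgkanis, V., Tardos, É., 2013. Composable and efficient mechanisms. In: Proc. STOC.

Thirumulanathan, D., Vinay, H., Bhashyam, S., Sundaresan, R., 2017. Almost budget balanced mechanisms with scalar bids for allocation of a divisible good. European Journal of Operational Research 262 (3). arXiv:1610.06734.

Yang, S., Hajek, B., 2007. VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals. IEEE Journal on Selected Areas in Communications 25 (6), 1237–1243.
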